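\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\End}{\operatorname{End}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pa}[1]{\langle #1\rangle}

\title{Curves minimizing length and all curvatures\\ can have exponentially many cusps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the completion of a hidden arc in $\R^n$ by minimizing
$$\int\|\dot\gamma\|\sqrt{1+K_1^2+\dots+K_{n-1}^2}\,dt,$$
where the $K_i$ are the Frenet curvatures, among curves carrying an absolutely continuous Frenet frame. Position and frame are prescribed at two distinct end points. For $n=2$ and frames given up to signs, Boscain, Charlot and Rossi showed that minimizers exist, have no angles, and have at most two cusps.

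We prove that existence and absence of angles hold in every dimension, and that every minimizer is a normal extremal. The bound on cusps fails: for each $n\ge3$ there is a nonempty open set of boundary conditions for which every minimizer has at least $N_n=\max\{5,2^{\lfloor (n+1)/3\rfloor}\}$ cusps. If $n\ge3$, frames are oriented and only forward motion is allowed, there are boundary conditions for which no regular minimizer exists and minimizing sequences accumulate only at curves with at least $\lfloor N_n/2\rfloor$ interior angles.
\end{abstract}

\section{Statement of the problems and main results}

Suppose that an arc of a curve in $\R^n$, $n\ge2$, is missing and has to be replaced. In the plane, Boscain, Charlot and Rossi \cite{BCR} choose the arc that has the right end points and end directions and minimizes $\int\|\dot\gamma\|\sqrt{1+K^2}\,dt$. They show that a minimizer may fail to exist when the directions are oriented, because angles form at the ends. When the directions are unoriented, a minimizer always exists. It has no angles and, by Sachkov's synthesis \cite{Sac}, at most two cusps.

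The planar problem is now well understood. The oriented boundary conditions that admit a minimizer are described in \cite{BDRS}. For the others, angles form only at the two ends \cite[Theorem 3]{DMMP}. The extensions to higher dimension in \cite{DGDM,DMMP,BJT} penalize the first curvature alone. But a curve in $\R^3$ also has a torsion, and a curve in $\R^n$ has curvatures $K_1,\dots,K_{n-1}$. We ask which of the planar conclusions survive for the cost that takes all of them into account:
\begin{equation}\label{cost}
J[\gamma]=\int_0^T\|\dot\gamma\|\sqrt{1+K_1^2+\dots+K_{n-1}^2}\,dt .
\end{equation}

As in \cite{BCR}, we lift the problem to the group of motions. The point $x=\gamma(t)$ and its Frenet frame $R=(e_1,\dots,e_n)\in SO(n)$ satisfy
\begin{equation}\label{sys}
\begin{gathered}
\dot x=u_1e_1,\qquad \dot e_1=u_2e_2,\qquad \dot e_n=-u_ne_{n-1},\\
\dot e_k=-u_ke_{k-1}+u_{k+1}e_{k+1}\quad(1<k<n),
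\end{gathered}
\end{equation}
with $u_1=\|\dot\gamma\|$ and $u_{k+1}=\|\dot\gamma\|K_k$. An \textbf{admissible curve} is any trajectory $q=(x,R)$ of \eqref{sys} in $SE(n)$ with control $u\in L^1([0,T],\R^n)$. Its cost is $J=\int_0^T|u|\,dt$, which extends \eqref{cost}.

An \textbf{interior angle} is a maximal interval $[\alpha,\beta]\subset(0,T)$ on which $x$ is constant and for which $e_1(\alpha)\ne\pm e_1(\beta)$. A \textbf{cusp} is an isolated zero of $u_1$ in $(0,T)$ at which $u_1$ changes sign.

\begin{remark}
The frame has to be part of the definition, already for $n=2$. Otherwise a polygon, parametrized so as to stop at its vertices, would pay nothing for turning.
\end{remark}

\textbf{Boundary conditions with orientation} prescribe $q(0)$ and $q(T)$. We always assume $x(0)\ne x(T)$. Call an admissible curve \textbf{forward} if $u_1\ge0$, and \textbf{regular} if $u$ is continuous and $u_1>0$. For $n\ge3$ put
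$$N_n=\max\big\{5,\ 2^{\lfloor (n+1)/3\rfloor}\big\}.$$
Our first result says that the angles responsible for non-existence can lie inside the curve, and can be very numerous.

\begin{proposition}\label{p:angles}
For every $n\ge3$ there are boundary conditions with orientation such that the set of regular curves satisfying them is nonempty and $J$ has no minimum on it. Moreover every minimizing sequence, parametrized with $|u|$ constant, has a uniformly convergent subsequence, and the limit of any such subsequence has at least $\lfloor N_n/2\rfloor$ interior angles.
\end{proposition}

\textbf{Projective boundary conditions} prescribe, at each end, the point $x$ and the lines $\R e_1,\dots,\R e_n$, that is, the osculating flag. Here $u_1$ may have either sign. The state space is $M=SE(n)/\!\simeq$, where $\simeq$ identifies frames that differ by signs. This is consistent, because changing signs in the frame only changes signs in the control. The existence theorem of \cite{BCR} extends to this setting.

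\begin{proposition}\label{p:ex}
For every $n\ge2$ and all projective boundary conditions with distinct end points, $J$ has a minimizer among admissible curves. Every minimizer, parametrized with $|u|$ constant, is a normal extremal. In particular it is analytic, has no angles, and has finitely many cusps.
\end{proposition}

The main result is that the bound of two cusps cannot be replaced by any polynomial in the dimension.

\begin{proposition}\label{p:cusps}
For every $n\ge3$ there is a nonempty open set of projective boundary conditions for which every minimizer has at least $N_n$ cusps. No control $u_k$ of these minimizers vanishes identically.
\end{proposition}

By the last assertion, the frame of these minimizers is, up to signs and outside finitely many points, the classical Frenet frame of $x$. Their cost is therefore literally \eqref{cost}.

A single cusp can also be exponentially degenerate.

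\begin{proposition}\label{p:order}
For every $n\ge2$, some minimizer with projective boundary conditions and $|u|$ constant has a cusp at which $u_1$ vanishes to order exactly $2^{n-1}-1$. For every minimizer as in Proposition~\ref{p:ex}, each zero of $u_1$ has order at most $(4d)^{2d+1}$, where $d=n(n+1)/2$.
\end{proposition}

\begin{remark}
We do not claim that $N_n$ is optimal. We also do not know whether, for a fixed $n\ge3$, the number of cusps is bounded independently of the boundary conditions.
\end{remark}

The planar proof uses two facts that are not available for $n\ge3$. The first is the absence of nonconstant abnormal extremals: now even straight segments are abnormal. General regularity theory does not replace it. Minimizers are smooth in Carnot groups of step three \cite{TY,LLMV}, and in analytic structures they are analytic on an open dense set of times \cite{Sus}. However, \eqref{sys} has step $n$, and minimizers of analytic structures can be nonsmooth \cite{CJM}, even at interior points \cite{RSS}. The absence of corners \cite{HL} does not suffice either, since a smooth lift can project to a curve with an angle. We use instead that, in triangular coordinates, the end point is an affine function of each control separately. The same argument shows that the Carnot group of unipotent triangular matrices of any size, with its standard metric, has no strictly abnormal minimizers.

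The second fact is an explicit optimal synthesis. For $n=3$, even the nilpotent approximation of \eqref{sys} has a geodesic flow that is not algebraically integrable \cite{MSS}. We obtain global minimizers without integrating that flow. Two minimizers of lower-dimensional problems are joined through a much smaller control, and three added dimensions allow us to double a frequency.

Some ingredients are borrowed. Triangular coordinates for Frenet frames are standard in the theory of locally convex curves, see \cite{GS}. The passage to the nilpotent approximation is classical \cite{Bel}. Sinusoids with integer frequency ratios are a familiar tool for steering chained systems \cite{MS}.

Section~\ref{s:control} treats the optimal control problems. Section~\ref{s:sol} deduces Propositions~\ref{p:angles}--\ref{p:order}.

\section{Study of the optimal control problems}\label{s:control}

\subsection{Existence of minimizers and triangular coordinates}

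From now on $T=2\pi$, and $\|\cdot\|$ is the norm of $L^2$. We use the following standard facts, see \cite[Chapters 3, 4 and 8]{ABB}. They apply to \eqref{sys} on $SE(n)$ and on $M$, and to the system \eqref{tri} below.
\begin{itemize}
\item[(F1)] Every trajectory can be reparametrized with $|u|$ constant. The minimizers of length so parametrized are exactly the minimizers of the energy $\|u\|^2$. This remains true under the constraint $u_1\ge0$, cf.\ \cite[Lemma 1]{BCR}.
\item[(F2)] For a fixed initial point, weak $L^2$ convergence of controls implies uniform convergence of trajectories. Hence a minimizer exists, with or without the constraint $u_1\ge0$, as soon as there is one competitor.
\item[(F3)] The systems are bracket generating. Without the constraint, any two points can therefore be joined, and the minimal energy depends continuously on them.
\item[(F4)] A trajectory is a normal extremal if and only if the differential of the energy is a linear function of the differential of the end point map. Sufficiently short arcs of a normal extremal are minimizers.
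\end{itemize}
Minimizers will always be parametrized as in (F1).

Let $\T$ be the group of lower triangular matrices with unit diagonal, with rows and columns indexed by $0,\dots,n$. Let $\ft$ be its Lie algebra, $E_{ij}$ the elementary matrices, and $X_k=E_{k,k-1}$. Consider the system
\begin{equation}\label{tri}
\dot L=L\sum_{k=1}^n v_kX_k,\qquad L(0)=I,
\end{equation}
and put $\End(v)=L(T)$. The Gram--Schmidt process factors each $L\in\T$ as
$$L=\begin{pmatrix}1&0\\x&L_0\end{pmatrix}=qS,\qquad q=\begin{pmatrix}1&0\\x&R\end{pmatrix},\qquad S=\begin{pmatrix}1&0\\0&S_0\end{pmatrix},$$
where $R\in SO(n)$ and $S$ is upper triangular with positive diagonal $s_0=1,s_1,\dots,s_n$. Define $\Phi(L)=q$ and $\rho_k(L)=s_k/s_{k-1}$.

Sending $L_0$ to the flag spanned by its columns is the usual affine chart of the flag manifold. So $\Phi$ is an analytic diffeomorphism onto a neighbourhood of $\Id$, both in $SE(n)$ and in $M$. The functions $\rho_k$ are positive and analytic, depend only on $L_0$, and satisfy $\rho_k(I)=1$.

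\begin{lemma}\label{l:chart}
A curve $q=\Phi(L)$ starting at $\Id$ solves \eqref{sys} if and only if $L$ solves \eqref{tri}. The controls are related by $u_k=\rho_k(L)v_k$.
\end{lemma}

\begin{proof}
Equation \eqref{sys} says that $q^{-1}\dot q$ vanishes below its first subdiagonal, and that this subdiagonal is $u$. Equation \eqref{tri} says the same of $L^{-1}\dot L$ and $v$. Now $L^{-1}\dot L=S^{-1}(q^{-1}\dot q)S+S^{-1}\dot S$, and the last term is upper triangular. Conjugation by $S$ preserves the space of matrices that vanish below the first subdiagonal, and multiplies their $(k,k-1)$ entry by $s_{k-1}/s_k$.
\end{proof}

We call $v$ the \textbf{chart control} of $q$. For $\sigma\in(0,\infty)^n$, write $\sigma v=(\sigma_1v_1,\dots,\sigma_nv_n)$ and call this a \textbf{rescaling} of $v$. It multiplies the entry $L_{ij}$ of the trajectory by $\sigma_{j+1}\cdots\sigma_i$. In particular $\End(\delta v)=\Delta_\delta\End(v)$ for $\delta>0$, where $(\Delta_\delta L)_{ij}=\delta^{i-j}L_{ij}$.

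\subsection{Variation of a single control}

To a finite list of functions in $L^2(0,T)$ we associate a space of absolutely continuous functions by the recursion
$$V(\emptyset)=\{\text{constants}\},\qquad V(b_1,\dots,b_r)=\{F:\ \dot F\in b_1V(b_2,\dots,b_r)\}.$$
This space contains the constants and is unchanged by rescaling. It can only grow when functions are appended at the end of the list. If the $b_i$ are analytic and nonzero, its dimension is $r+1$. We write $\check a$ for the list $a$ in reverse order, and $V\cdot V'$ for the span of the products of elements of $V$ and $V'$.

Fix $k$ and write $v=(a,v_k,b)$, where $a=(v_1,\dots,v_{k-1})$ and $b=(v_{k+1},\dots,v_n)$. Put
$$Y_k(t)=L(t)X_kL(t)^{-1}.$$

\begin{lemma}\label{l:affine}
\begin{itemize}
\item[(i)] The entries of column $k$ of $L$ depend only on $b$ and span $V(b)$. The entries of $Y_k$ depend only on $(a,b)$ and span $V(\check a)\cdot V(b)$.
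\item[(ii)] Let $\tilde L$ be the trajectory of $v+w$, and let $D=\tilde LL^{-1}$. Then $\dot D=D\sum_jw_jY_j$. If $w_k$ is the only nonzero component of $w$ on $[\alpha,\beta]$, then
\begin{equation}\label{jump}
D(\beta)=D(\alpha)\Big(I+\int_\alpha^\beta w_kY_k\Big)=D(\alpha)\exp\int_\alpha^\beta w_kY_k .
\end{equation}
\item[(iii)] The equality $\End(a',v_k',b')=\End(a,v_k,b)$ holds if and only if
$$\End(a')=\End(a),\quad \End(b')=\End(b),\quad \int_0^Tv_k'\,Y_k[a',b']=\int_0^Tv_k\,Y_k[a,b].$$
Here $\End(a)$ and $\End(b)$ refer to \eqref{tri} in the appropriate smaller sizes.
\end{itemize}
\end{lemma}

\begin{proof}
The derivative of column $j$ of $L$ is $v_{j+1}$ times column $j+1$, and column $n$ is constant. The derivative of row $i$ of $L^{-1}$ is $-v_i$ times row $i-1$, and row $0$ is constant. All diagonal entries equal $1$. By induction, column $k$ of $L$ depends only on $b$ and spans $V(b)$, while row $k-1$ of $L^{-1}$ depends only on $a$ and spans $V(\check a)$. The matrix $Y_k$ is the product of this column and this row, which proves (i).

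The equation for $D$ follows by differentiation. The values of $Y_k$ lie in the span of the $E_{ij}$ with $i\ge k>j$, and the product of any two matrices in this span is zero. This gives \eqref{jump}.

The diagonal blocks of $L$ with indices $0,\dots,k-1$ and $k,\dots,n$ are the trajectories of $a$ and $b$. The trajectory of $(a,0,b)$ is block diagonal, and \eqref{jump} gives $\End(a,v_k,b)=(I+\int_0^T v_kY_k)\End(a,0,b)$. This proves (iii).
\end{proof}

\subsection{All minimizers are normal}

\begin{lemma}\label{l:normal}
Let $\rho_1,\dots,\rho_n$ be any positive analytic functions on $\T$. Suppose that $v\in L^2$ minimizes
$$\E(v)=\frac12\int_0^T\sum_k\rho_k(L)^2v_k^2\,dt$$
among the controls with the same end point. Then $v$ is analytic on $[0,T]$ and its trajectory is a normal extremal.
\end{lemma}

\begin{proof}
Let $w\in L^\infty$. By Lemma~\ref{l:affine}(ii), the trajectory of $v+sw$ is $(I+sW+O(s^2))L$, where $W(t)=\int_0^t\sum_kw_kY_k$. Define $P(L,v)\in\ft^*$ and $\mu(t)\in\ft^*$ by
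$$\pa{P(L,v),Z}=\sum_jv_j^2\,\rho_j(L)\,d_L\rho_j(ZL),\qquad \mu(t)=\int_t^TP(L,v).$$
Integration by parts gives
\begin{equation}\label{dE}
\frac{d}{ds}\Big|_{s=0}\E(v+sw)=\int_0^T\sum_kw_k\ell_k,\qquad \ell_k=\rho_k(L)^2v_k+\pa{\mu,Y_k}.
\end{equation}

\emph{Analyticity.} Vary only the $k$-th control. By \eqref{jump}, if $\int_0^Tw_kY_k=0$ then the end point is unchanged for every $s$, so $\int_0^Tw_k\ell_k=0$. By linear algebra there is $\lambda_k\in\ft^*$ with $\ell_k=\pa{\lambda_k,Y_k}$ almost everywhere. That is,
$$v_k=\rho_k(L)^{-2}\pa{\lambda_k-\mu,\,LX_kL^{-1}},\qquad k=1,\dots,n.$$
Substitute these expressions in \eqref{tri} and in $\dot\mu=-P(L,v)$. The absolutely continuous pair $(L,\mu)$ then solves an autonomous analytic differential equation. Hence $L$, $\mu$, $v$, $Y_k$ and $\ell_k$ are analytic on $[0,T]$.

\emph{Normality.} By \eqref{dE} and (F4), we must show that one covector $\lambda$ works for all $k$. Let $H_k\subset\ft\oplus\R$ be the span of the values of $(Y_k,\ell_k)$. If $(0,-1)\notin\sum_kH_k$, then $\sum_kH_k$ is the graph of a linear form on a subspace of $\ft$, and any extension $\lambda$ of this form will do. Suppose instead that
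$$(0,-1)=\sum_k(Z_k,z_k),\qquad (Z_k,z_k)\in H_k .$$

Consider the free nilpotent Lie algebra of step $n$ on generators $\xi_1,\dots,\xi_n$. Its simply connected group is generated by the subgroups $\exp(\R\xi_k)$. Hence there are indices $k_1,\dots,k_r$ and real numbers $c_1,\dots,c_r$ with
$$\exp(c_1\xi_{k_1})\cdots\exp(c_r\xi_{k_r})=\exp(\xi_1+\dots+\xi_n).$$
Abelianization shows that $\sum_{i:k_i=k}c_i=1$ for each $k$. Since $\ft$ has step $n$, we may substitute $sZ_k$ for $\xi_k$. This gives
\begin{equation}\label{word}
\exp(sc_1Z_{k_1})\cdots\exp(sc_rZ_{k_r})=I\qquad\text{for all }s\in\R .
\end{equation}

Divide $[0,T]$ into consecutive intervals $I_1,\dots,I_r$. By analyticity, the values of $(Y_k,\ell_k)$ on any one of them span $H_k$. So we can choose a bounded $w$ whose only nonzero component on $I_i$ is $w_{k_i}$, with
$$\int_{I_i}w_{k_i}\,(Y_{k_i},\ell_{k_i})=c_i\,(Z_{k_i},z_{k_i}).$$
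By \eqref{jump} and \eqref{word}, $\End(v+sw)=\End(v)$ for all $s$. But the derivative \eqref{dE} equals $\sum_ic_iz_{k_i}=\sum_kz_k=-1$. This contradicts minimality.
\end{proof}

\subsection{Examples of minimizers for the nilpotent problem}

The \textbf{nilpotent problem} is to minimize $\|v\|$ with $\End(v)$ fixed. In this subsection, ``minimizer'' refers to this problem, for lists of any length. A minimizer is \textbf{strict} if it is the only one with its end point. The empty list counts as a strict minimizer.

\begin{lemma}\label{l:strict}
Every minimizer is an $L^2$ limit of strict minimizers.
\end{lemma}

\begin{proof}
Let $v$ be a minimizer. It is analytic, by Lemma~\ref{l:normal} with $\rho_k\equiv1$. For $0<\tau<1$ put $v^\tau(t)=\tau v(\tau t)$, so that $v^\tau\to v$ as $\tau\to1$. Suppose that $\End(w)=\End(v^\tau)$ and $\|w\|\le\|v^\tau\|$. The control equal to $\tau^{-1}w(t/\tau)$ on $[0,\tau T]$ and to $v$ on $[\tau T,T]$ has the same end point as $v$, and no larger norm. It is therefore a minimizer, hence analytic, hence equal to $v$. Thus $w=v^\tau$.
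\end{proof}

\subsubsection{Joining two minimizers through a small control}

Write $c_+=\max\{c,0\}$.

\begin{lemma}\label{l:glue}
Let $a$ and $b$ be strict minimizers and let $c\in V(\check a)\cdot V(b)$. For $\eps>0$, let $(a^\eps,\eps w^\eps,b^\eps)$ be any minimizer with end point $\End(a,\eps c,b)$. Then $(a^\eps,w^\eps,b^\eps)\to(a,c,b)$ in $L^2$ as $\eps\to0$.

Similarly, let $c\in V(b)$, and let $(\eps w^\eps,b^\eps)$ be any minimizer under the constraint $v_1\ge0$ with end point $\End(\eps c_+,b)$. Then $(w^\eps,b^\eps)\to(c_+,b)$ in $L^2$.
\end{lemma}

\begin{proof}
By Lemma~\ref{l:affine}(iii), $a^\eps$ and $b^\eps$ have the same end points as $a$ and $b$. So $\|a^\eps\|\ge\|a\|$ and $\|b^\eps\|\ge\|b\|$. On the other hand,
$$\|a^\eps\|^2+\eps^2\|w^\eps\|^2+\|b^\eps\|^2\le\|a\|^2+\eps^2\|c\|^2+\|b\|^2 .$$
Hence $\|w^\eps\|\le\|c\|$, $\|a^\eps\|\to\|a\|$ and $\|b^\eps\|\to\|b\|$. By (F2) and strictness, the only weak limit point of $(a^\eps,b^\eps)$ is $(a,b)$. Since the norms converge, the convergence is strong.

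Let $k$ be the position of the middle control. By (F2), $Y_k[a^\eps,b^\eps]\to Y_k[a,b]$ uniformly. The third condition of Lemma~\ref{l:affine}(iii) then gives $\int w^\eps Y_k[a,b]\to\int c\,Y_k[a,b]$. By Lemma~\ref{l:affine}(i), $c$ is a linear combination of the entries of $Y_k[a,b]$, so $\int w^\eps c\to\|c\|^2$. Therefore
$$\|w^\eps-c\|^2\le2\|c\|^2-2\int w^\eps c\longrightarrow0 .$$

In the constrained case the same steps give $b^\eps\to b$, $\|w^\eps\|\le\|c_+\|$ and $\int w^\eps c\to\int c_+c=\|c_+\|^2$. Since $w^\eps\ge0$, we have $\int w^\eps c_+\ge\int w^\eps c$. Hence $\|w^\eps-c_+\|\to0$.
\end{proof}

A \textbf{limit list} is an element of the $L^2$ closure of the set of rescalings of minimizers. The set of limit lists is closed and invariant under rescaling. By Lemma~\ref{l:strict}, it suffices to use strict minimizers in this definition.

\begin{lemma}\label{l:rule}
If $a$ and $b$ are limit lists, possibly empty, and $c\in V(\check a)\cdot V(b)$, then $(a,c,b)$ is a limit list.
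\end{lemma}

\begin{proof}
Choose $a^\nu\to a$ and $b^\nu\to b$ such that some rescalings $\sigma^\nu a^\nu$ and $\tau^\nu b^\nu$ are strict minimizers. Write $c=\pa{\lambda,Y_k[a,b]}$ and put $c^\nu=\pa{\lambda,Y_k[a^\nu,b^\nu]}$, so that $c^\nu\to c$. The spaces $V$ are unchanged by rescaling, so Lemma~\ref{l:glue} applies to $(\sigma^\nu a^\nu,c^\nu,\tau^\nu b^\nu)$ and shows that it is a limit list. The same then holds for $(a^\nu,c^\nu,b^\nu)$, and for its limit $(a,c,b)$.
\end{proof}

\subsubsection{Doubling the frequency}

We say that a continuous function has \textbf{$N$ alternations} if it takes nonzero values of alternating signs at $N+1$ increasing times.

\begin{lemma}\label{l:example}
For every $n\ge3$ there are a limit list $b$ of $n-1$ nonzero analytic functions and a function $c\in V(b)$ with the following properties.
\begin{itemize}
\item[(i)] The function $c$ has $N_n$ alternations.
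\item[(ii)] For $m=\lfloor N_n/2\rfloor$, there are times $t_0<t_1'<t_1<\dots<t_m'<t_m$ with $c(t_i)>0$ and $c(t_i')<0$.
\item[(iii)] The space $V(b)$ contains a strictly increasing function.
\end{itemize}
\end{lemma}

\begin{proof}
The list $(1)$ is a minimizer by the Cauchy--Schwarz inequality. So is $a^0=(\cos t,\sin t)$. Indeed, any competitor $v$ is the velocity of a closed plane curve $(y_1,y_2)$ with $\int y_2\,dy_1=-\pi$, and Wirtinger's inequality gives $\|v\|^2\ge2|\int y_2\,dy_1|=2\pi=\|a^0\|^2$. From the definition,
$$V(1)=\operatorname{span}\{1,t\},\qquad V(a^0)=\operatorname{span}\{1,\ \sin t,\ 2t+\sin2t\}.$$
For $j\ge1$ define lists of lengths $3j+1$ and $3j+2$ by
$$b^j=(1,\ \sin2^jt,\ a^{j-1}),\qquad a^j=(\sin2^jt,\ b^j).$$
We claim that all of them are limit lists, and that $V(a^j)$ contains one of the two functions $2^{j+1}t\pm\sin2^{j+1}t$.

The claim holds for $a^0$. Assume it for $a^{j-1}$ and put $\omega=2^j$. The space $V(1)\cdot V(a^{j-1})$ contains $t$ and one of $\omega t\pm\sin\omega t$, hence also $\sin\omega t$. By Lemma~\ref{l:rule}, $b^j$ is a limit list. Next, $\cos\omega t\in V(\sin\omega t,a^{j-1})$, and therefore
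\begin{equation}\label{inV}
1,\ t,\ \sin\omega t\ \in V(b^j).
\end{equation}
By Lemma~\ref{l:rule} with an empty first list, $a^j$ is a limit list. Finally, $2\omega t-\sin2\omega t$ has derivative $4\omega\sin^2\omega t$, so it belongs to $V(a^j)$. The claim follows.

By Lemma~\ref{l:rule} with an empty last list, appending the function $1$ at the end of a limit list gives a limit list. This does not decrease $V$. So it is enough to find $b$ of length at most $n-1$.

If $n\ge8$, take $j=\lfloor(n-2)/3\rfloor$, $b=b^j$ and $c=\frac12+\sin2^jt$. Then $N_n=2^{j+1}$ and $m=2^j$. Properties (i) and (ii) hold with $t_i=2\pi i/m$ and $t_i'=t_i-\pi/(2m)$. Both $c\in V(b)$ and (iii) follow from \eqref{inV}.

If $3\le n\le7$, then $N_n=5$. Take $b=a^0$ and
$$c(t)=2(t-\pi)+\sin2t+\tfrac72\sin t .$$
This function is odd about $\pi$, with $\dot c(\pi)=\frac12>0$, $c(3\pi/2)=\pi-\frac72<0$ and $c(2\pi)>0$. For small $\eta>0$, its signs at $0,\frac\pi2,\pi-\eta,\pi+\eta,\frac{3\pi}2,2\pi$ are thus $-,+,-,+,-,+$. This gives (i) and (ii), and the function $2t+\sin2t$ gives (iii).
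\end{proof}

\subsection{Return to the group of motions}

\begin{lemma}\label{l:transfer}
Let $g_\nu\to g$ in $\T$ and $\delta_\nu\to0^+$. Let $q^\nu$ be a minimizer of $J$ in $M$ from $\Id$ to $\Phi(\Delta_{\delta_\nu}g_\nu)$. Then $q^\nu\to\Id$ uniformly. Write its chart control, for large $\nu$, as $\delta_\nu v^\nu$. Then a subsequence of $v^\nu$ converges in $L^2$ to a minimizer of the nilpotent problem with end point $g$.

The same holds for minimizers among forward curves in $SE(n)$, provided that $g_\nu=g$ and that $g$ is the end point of a control with $v_1\ge0$. The limit is then a minimizer under the constraint $v_1\ge0$.
\end{lemma}

\begin{proof}
Let $e(g)$ be the minimum of $\|v\|$ in the relevant nilpotent problem, and let $w^\nu$ be a minimizer for $g_\nu$. Then $\|w^\nu\|\to e(g)$, by (F3) in the first case and trivially in the second. The curve with chart control $\delta_\nu w^\nu$ is a competitor for $q^\nu$. Along it $\rho_k\to1$ uniformly, so its control $u$ has norm $\delta_\nu(e(g)+o(1))$.

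Hence $J[q^\nu]=O(\delta_\nu)$, and $q^\nu\to\Id$ uniformly. So $\rho_k\to1$ along $q^\nu$ as well, and $\|v^\nu\|\le e(g)+o(1)$. Also $\End(v^\nu)=g_\nu$. By (F2), a weak limit point $v$ of $v^\nu$ has end point $g$, and it satisfies the constraint if there is one. Thus $\|v\|\ge e(g)\ge\limsup\|v^\nu\|$. It follows that $v$ is a minimizer and that the convergence is strong.
\end{proof}

\section{Solution of the problems for curves}\label{s:sol}

Throughout this section, $b$ and $c$ are given by Lemma~\ref{l:example}.

\subsection{Boundary conditions with orientation: interior angles}

We prove Proposition~\ref{p:angles}. We first show that the minimizers among forward curves have many angles, and then that regular curves have the same infimum.

\medskip\noindent\emph{Step 1: choice of the boundary conditions.}
For each integer $\nu\ge1$ there is a point $Q_\nu\in SE(n)$, reachable from $\Id$ by a forward curve, with the following property. Every forward minimizer from $\Id$ to $Q_\nu$ stays in the chart, satisfies $|\rho_1-1|<1/\nu$, and has a chart control of which some rescaling is within $1/\nu$ of $(c_+,b)$ in $L^2$.

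To see this, choose $\tilde b$ close to $b$ such that a rescaling $\sigma\tilde b$ is a strict minimizer. As in the proof of Lemma~\ref{l:rule}, choose $\tilde c\in V(\tilde b)$ close to $c$. By the second part of Lemma~\ref{l:glue}, we can fix $\eps$ so small that all constrained nilpotent minimizers with end point $g=\End(\eps\tilde c_+,\sigma\tilde b)$, divided componentwise by $(\eps,\sigma)$, are within $1/(2\nu)$ of $(c_+,b)$. By Lemma~\ref{l:transfer}, $Q_\nu=\Phi(\Delta_\delta g)$ has the required property for all small $\delta$. The end points are distinct, since the first coordinate of $x(T)$ is $\delta\eps\int\tilde c_+>0$.

For each $\nu$, let $q^\nu$ be an arbitrary forward minimizer from $\Id$ to $Q_\nu$. Let $(w^\nu,b^\nu)\to(c_+,b)$ be the rescaled chart controls.

\medskip\noindent\emph{Step 2: the form of the speed.}
Let $f^\nu=(L_{11},\dots,L_{n1})$ be computed from the trajectory of $(w^\nu,b^\nu)$, and let $f$ be computed in the same way from $(c_+,b)$. Then $f^\nu\to f$ uniformly. The components of $f$ are analytic and form a basis of $V(b)$. Hence
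$$G_\nu=\int w^\nu f^\nu(f^\nu)^{\top}\longrightarrow\int c_+ff^{\top},$$
and the limit is positive definite. From now on $\nu$ is so large that $G_\nu$ is positive definite.

Changing the first chart control affects neither $L_0$ nor the $\rho_k$. So, by Lemma~\ref{l:affine}(iii), $w^\nu$ attains the infimum
$$\varphi(y)=\inf\Big\{\int\rho_1^2w^2:\ w\ge0,\ \int wf^\nu=y\Big\}$$
at $y_\nu=\int w^\nu f^\nu$, where $\rho_1$ is evaluated along $q^\nu$. The function $\varphi$ is convex and nonnegative. It is finite near $y_\nu$, because for small $\xi\in\R^n$ the function $w=(1+\xi\cdot f^\nu)w^\nu$ is nonnegative and $\int wf^\nu=y_\nu+G_\nu\xi$.

Let $2p_\nu$ be a subgradient of $\varphi$ at $y_\nu$, and put $F^\nu=p_\nu\cdot f^\nu$. Then $w^\nu$ minimizes $\int(\rho_1^2w^2-2wF^\nu)$ over all $w\ge0$. Therefore
\begin{equation}\label{plus}
w^\nu=\rho_1^{-2}F^\nu_+\quad\text{almost everywhere.}
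\end{equation}

In particular $F^\nu_+\to c_+$ in $L^2$. Write $c=p\cdot f$. Every subsequence has a further subsequence along which $F^\nu\to c$ almost everywhere on $\{c>0\}$. A nonzero element of $V(b)$ has finitely many zeros, so among the points of convergence there are $n$ at which the values of $f$ are linearly independent. It follows that $p_\nu\to p$. Thus $F^\nu\to c$ uniformly.

\medskip\noindent\emph{Step 3: the angles.}
Take the times $t_i$ and $t_i'$ of Lemma~\ref{l:example}(ii). For large $\nu$, the component $[\alpha,\beta]$ of $\{F^\nu\le0\}$ containing $t_i'$ lies in $(t_{i-1},t_i)$, and its length is bounded below by a positive constant independent of $\nu$. By \eqref{plus}, it is a maximal interval on which $x$ is constant.

The vector $e_1(t)$ is a positive multiple of the image of $f^\nu(t)$ under a constant positive diagonal matrix, and the first component of $f^\nu$ is $1$. So $e_1(\alpha)=\pm e_1(\beta)$ would imply $f^\nu(\alpha)=f^\nu(\beta)$. This is impossible for large $\nu$, because $f^\nu\to f$ uniformly and $f$ is injective on $[0,T]$ by Lemma~\ref{l:example}(iii). Hence $q^\nu$ has at least $\lfloor N_n/2\rfloor$ interior angles.

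The minimizers $q^\nu$ were arbitrary. We can therefore fix $\nu$ such that \emph{every} forward minimizer from $\Id$ to $Q=Q_\nu$ has at least $\lfloor N_n/2\rfloor$ interior angles and a positive definite matrix $G_\nu$.

\medskip\noindent\emph{Step 4: approximation by regular curves.}
Let $v$ be the chart control of one of these minimizers. A dense linear subspace of $L^2$ meets every closed affine subspace of finite codimension in a dense subset. So, for $k=n,\dots,2$ in turn, we can replace $v_k$ by an arbitrarily close polynomial without changing $\int v_kY_k$, where $Y_k$ is computed from the current list. By Lemma~\ref{l:affine}(iii), the end point is unchanged.

The vector $\hat f=(L_{11},\dots,L_{n1})$ of the new list is polynomial. If the changes are small, $\int v_1\hat f\hat f^{\top}$ is still positive definite. Now take a polynomial $z$ that is positive on $[0,T]$ and close to $v_1$ in $L^2$. The linear system
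$$\int(1+\xi\cdot\hat f)\,z\,\hat f=\int v_1\hat f$$
has a solution $\xi$, which tends to $0$ as $z\to v_1$. Replace $v_1$ by the positive polynomial $(1+\xi\cdot\hat f)z$. We obtain analytic regular curves from $\Id$ to $Q$ whose chart controls tend to $v$ in $L^2$. Hence the infimum of $J$ over regular curves equals its minimum over forward curves.

A minimizer among regular curves would thus be a forward minimizer without angles, which contradicts Step 3. Finally, consider a minimizing sequence of regular curves with $|u|$ constant. Its controls are bounded, so by (F2) every subsequence has a further subsequence that converges uniformly to a forward minimizer. Step 3 applies to every such limit. \qed

\subsection{Projective boundary conditions: existence of minimizers}

We prove Proposition~\ref{p:ex}. A minimizer $q$ exists by (F2) and (F3). Every sufficiently short arc of $q$, after a rigid motion, starts at $\Id$ and lies in the chart. By Lemmas~\ref{l:chart} and~\ref{l:normal}, applied after an affine change of time, this arc is analytic and normal. So $q$ is analytic on $[0,T]$.

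Normal extremals are analytic. They are defined for all times, since $|u|$ is constant along them and their equations, \eqref{sys} and \eqref{ham} below, are linear once $u$ is given. The curve $q$ agrees with a normal extremal on an interval, and hence everywhere.

Since $x(0)\ne x(T)$, the analytic function $u_1$ is not identically zero. It thus has finitely many zeros. So there are finitely many cusps, and $x$ is constant on no interval. At every time $t$, including $0$ and $T$, the limit of the nearby tangent lines of $x$ is $\R e_1(t)$. There is therefore no angle, either inside the curve or at its ends. \qed

\subsection{Projective boundary conditions: number and order of cusps}

\begin{proof}[Proof of Proposition~\ref{p:cusps}]
By Lemma~\ref{l:rule}, $(c,b)$ is a limit list. Consider the following property of a list of continuous functions: its first component has $N_n$ alternations, and none of its components is identically zero. The list $(c,b)$ has this property. The property is invariant under rescaling. It is also open for the $L^2$ norm, because alternations are detected by the signs of the integrals over $N_n+1$ disjoint short intervals.

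Hence some strict minimizer $v$ of the nilpotent problem has the property. So does every continuous list within some distance $\eta>0$ of $v$.

We claim that there are $\delta>0$ and an open neighbourhood $O$ of $\End(v)$ such that every minimizer of $J$ from $\Id$ to a point of $\Phi(\Delta_\delta O)$ has a chart control $\delta v'$ with $\|v'-v\|<\eta$. Otherwise there would be counterexamples with $\delta_\nu\to0$ and $g_\nu\to\End(v)$. Since $v$ is strict, they would contradict Lemma~\ref{l:transfer}.

Remove from the open set $\Phi(\Delta_\delta O)$ the closed nowhere dense set $\{x=0\}$. For the remaining end points, $v'$ is analytic by Proposition~\ref{p:ex}, and $u_k=\delta\rho_kv_k'$ with $\rho_k>0$. So $u_1$ changes sign at least $N_n$ times, and no $u_k$ vanishes identically. Applying all rigid motions to these boundary conditions gives a nonempty open subset of $M\times M$.
\end{proof}

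\begin{proof}[Proof of Proposition~\ref{p:order}]
A basis of the Lie algebra of $SE(n)$ is given by $B_{0j}=E_{j0}$ for $1\le j\le n$ and $B_{ij}=E_{ji}-E_{ij}$ for $1\le i<j\le n$. System \eqref{sys} reads $\dot q=q\sum_ku_kB_{k-1,k}$. Its normal extremals are described by a covector $h(t)$, with components $h_{ij}=h(B_{ij})$, satisfying
\begin{equation}\label{ham}
u_k=h_{k-1,k},\qquad \dot h_{ij}=\sum_ku_k\,h([B_{k-1,k},B_{ij}]).
\end{equation}
Take $h_{in}(0)=1$ for all $i<n$, and $h_{ij}(0)=0$ for $j<n$. We show by downward induction on $r$ that each $h_{ir}$ with $i<r$ vanishes at $0$ to order exactly $d_r=2^{n-r}-1$. This is clear for $r=n$.

Let $1\le r<n$, and let $\mathfrak g_r$ be the subalgebra spanned by the $B_{ij}$ with $j\le r$. The matrix $B_{k-1,k}$ lies in $\mathfrak g_r$ if $k\le r$, and commutes with $\mathfrak g_r$ if $k\ge r+2$. Moreover $[B_{r,r+1},B_{ij}]$ equals $B_{i,r+1}$ if $j=r$, and $0$ if $j<r$. So the restriction $H$ of $h$ to $\mathfrak g_r$ solves
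$$\dot H=A(t)H+F(t),\qquad H(0)=0,$$
where $A$ is analytic, $F_{ir}=h_{r,r+1}h_{i,r+1}$, and the other components of $F$ are zero. By induction each $F_{ir}$ has order exactly $2d_{r+1}$. Hence $H(t)=\int_0^tF+O(t^{2d_{r+1}+2})$, and $h_{ir}$ has order exactly $2d_{r+1}+1=d_r$.

Thus $u_1=h_{01}$ has the odd order $2^{n-1}-1$ at $0$, which is therefore a cusp. By (F4), a short arc around $0$ is a minimizer in $M$. Since $x$ is not constant near $0$, the arc can be chosen with distinct end points.

For the upper bound we use a theorem of Gabrielov \cite{Gab}. Consider a polynomial vector field of degree at most $\kappa$ in $d$ variables, and its trajectory through a point where the field does not vanish. Let $p\ge d$, and let $P$ be a polynomial of degree at most $p$ that is not identically zero on this trajectory. Then the order of vanishing of $P$ along the trajectory at that point is at most
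$$2^{2d-1}\sum_{i=1}^d\big(p+(i-1)(\kappa-1)\big)^{2d}.$$
By Proposition~\ref{p:ex}, every minimizer comes from a solution of the quadratic system \eqref{ham}, in $d=n(n+1)/2$ variables, with $h_{01}\not\equiv0$. If $h_{01}$ has a zero, this solution is not constant, so the field does not vanish on it. Taking $P=h_{01}$, $\kappa=2$ and $p=d$ bounds the order by $2^{2d-1}d\,(2d)^{2d}\le(4d)^{2d+1}$.
\end{proof}

\end{document}
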